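\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lmm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{question}{Question}

\newcommand{\B}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\unG}{\tilde{G}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\artanh}{artanh}

\title{The largest advantage in edge-dominance games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the edge-dominance game of Arthaud, Orzech and Rinard, two players move simultaneously in a finite oriented graph, and each tries to stand at a parent of the other.
We ask how much a position can be worth.
We show that for every graph and every discount factor $\delta$, the value of every position is at most $\sqrt{1-\delta}$.
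As $\delta\to1$, the supremum over all graphs is $\sqrt{1-\delta}-\Theta(1-\delta)$.
Values of this size occur on directed paths and on strongly connected planar graphs of girth $4$, with a number of vertices depending on $\delta$.
We deduce that a player at a parent of the opponent is winning in every graph when $\delta<3/4$, and we give a graph on five vertices where this fails for all $\delta\ge4/5$.
Finally, we show that on any fixed graph without $5$-cycles, all values are $O(1-\delta)$.
\end{abstract}

\section{Introduction}
Place two players on an oriented graph $G$.
In each round they simultaneously either stay in place or cross one edge, in either direction.
A player wins the round, and the opponent loses it, if there is an edge from the player's vertex to the opponent's.
Rounds are discounted by a factor $\delta\in(0,1)$, and payoffs are normalized so that winning every round is worth $1$.
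This is the \emph{edge-dominance game}, introduced by Arthaud, Orzech and Rinard~\cite{AOR} as a model of positional conflict and of gradual product competition.

Their main results determine \emph{who} is ahead, in graphs that avoid certain short cycles.
We ask \emph{how far} ahead a player can be when nothing is assumed about the graph.
The question is suggested by a feature of their model: the same edges determine the moves and the payoffs.
Any vertex from which a player can be beaten is a vertex to which they can move, and if the players meet, the position is even.
A player therefore cannot use an advantage without risking it.
We determine what this trade-off allows.

\subsection{Results and techniques}
\paragraph{Main result}
Let $F(\delta)$ be the supremum of the value over all finite oriented graphs and all initial positions.

\begin{thm}[Summary of Theorems~\ref{thm:upper}, \ref{thm:lower} and~\ref{thm:second}]
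For every $\delta\in(0,1)$ we have $F(\delta)\le\sqrt{1-\delta}$. As $\delta\to1$,
\[
F(\delta)=\sqrt{1-\delta}-\Theta(1-\delta).
\]
\end{thm}

If $1-\delta$ is read as a stopping probability, the game lasts $\tau=1/(1-\delta)$ rounds on average.
The theorem says that the best position in the best graph is worth $\sqrt\tau-\Theta(1)$ rounds won, net of rounds lost.
We also prove a finer bound.
If every directed walk ending at the opponent's vertex has at most $h$ edges, the value is at most
\[
\sqrt{1-\delta}\,\tanh\bigl(h\artanh\sqrt{1-\delta}\bigr).
\]
For each $h$, the directed path with $h$ edges attains this bound exactly once $\delta$ is close enough to $1$.

The upper bound is a strategy-stealing argument.
Suppose the player who is ahead moves to a parent of the opponent with probability $p$.
If $p$ is small, the opponent loses little by staying.
Otherwise the opponent can copy this part of the mixed move, and by symmetry the copied part contributes nothing in expectation.
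The players need not actually meet, which is why neither the size of the graph nor its degrees appear in the bound.

\paragraph{Strongly connected graphs}
In strongly connected graphs of girth at least $6$, values are at most $4(1-\delta)/(4-\delta)$~\cite[Theorem~4.1]{AOR}.
No bound of this order holds at girth $4$.
There, even strongly connected planar graphs reach $\sqrt{1-\delta}-O(1-\delta)$ (Proposition~\ref{prop:ladder}).

\paragraph{Decisive edges}
An edge $u\to v$ is \emph{decisive} if $u$ has strictly positive value over $v$.
By~\cite[Lemma~6.1]{AOR}, all edges are decisive for $\delta$ below about $0.618$ when the girth is at least $4$, and below about $0.682$ when it is at least $5$.
We raise these constants to $0.8$ and $0.83$, and show that $\delta<3/4$ suffices in every graph (Theorem~\ref{thm:decisive}).
The constant $3/4$ cannot be raised above $4/5$ (Proposition~\ref{prop:five}).

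\paragraph{Fixed graphs}
Our extremal graphs grow as $\delta\to1$.
We show that this is necessary among graphs without $5$-cycles, cop-win graphs and graphs of diameter $2$: on each such graph all values are $O(1-\delta)$, whatever the orientation (Theorem~\ref{thm:fixed}).
A very large value would yield a relation between vertices that we call a \emph{lead}.
We show that leads survive the folding of vertices, and that in the folded graph either no lead exists or the opponent can escape.
We do not know whether the $O(1-\delta)$ bound holds for every fixed graph.

\paragraph{Roadmap}
Section~\ref{sec:prelim} sets up notation and two comparison lemmas.
Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:paths} gives the matching constructions.
Section~\ref{sec:decisive} treats decisive edges, and Section~\ref{sec:fixed} treats fixed graphs.

\subsection{Related work}
\paragraph{Edge-dominance games}
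The closest work is~\cite{AOR}, and the bounds quoted above are the only earlier ones we know for this game.
The strategy we use on paths, which mixes between the opponent's parent and grandparent, extends their strategy for the $3$-path~\cite[Lemma~2.5]{AOR}.

\paragraph{Imitation in symmetric games}
Duersch, Oechssler and Schipper~\cite{DOS} study the rule that adopts the opponent's last action whenever that action won.
This rule is legal in our game, and it loses at most $h$ rounds when $h$ is as above.
However, their characterization shows that it can be exploited indefinitely as soon as $G$ has a directed cycle.
Feldman, Kalai and Tennenholtz~\cite{FKT} give a copycat strategy that nearly breaks even in repeated symmetric games without observing payoffs.
It switches freely between actions, and its guarantee depends on their number.
Strategy stealing is also used in~\cite{GMPPR} to bound a player's advantage in \textsc{Voronoi} games on graphs.

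\paragraph{Stochastic games}
The value of a fixed finite stochastic game has an expansion in fractional powers of $1-\delta$~\cite{BK}, with exponents and constants that depend on the game.
The tension between scoring and ending a favorable phase goes back to the Big Match~\cite{BF}, and probabilities of order $\sqrt{1-\delta}$ are a familiar way to balance such risks; see for example~\cite{Zil}.
Games in which each player controls one coordinate of the state are studied in~\cite{FSV,Gar}, where the focus is on the existence of long-run equilibria and values.

\paragraph{Pursuit-evasion games}
Folding vertices, and playing against the image of the opponent under a retraction, are standard tools for cops and robbers~\cite{Qui,NW}.
Chalopin, Chepoi, Nisse and Vax\`es~\cite{CCNV} use a dismantling scheme to characterize the bipartite graphs on which one cop wins with capture at distance~$1$.
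We borrow these tools in Section~\ref{sec:fixed}.
The new step is to carry a lead through a fold.

\section{Preliminaries}\label{sec:prelim}
Throughout, $G=(V,E)$ is a connected oriented graph on $n\ge2$ vertices, with underlying undirected graph $\unG$.
Distances $d(\cdot,\cdot)$, girth and cycles refer to $\unG$, unless a cycle is called directed.
We write $N(v)$ for the set of neighbors of $v$, $\B(v)=N(v)\cup\{v\}$ for the moves available at $v$, and $P(v)=\{u\mid u\to v\}$ for the set of parents of $v$.
We abbreviate
\[
\lambda=1-\delta,\qquad s=\sqrt{1-\delta}.
\]

Let $r(u,v)$ be $1$ if $u\to v$, $-1$ if $v\to u$, and $0$ otherwise.
From the position $(x_t,y_t)$, players $x$ and $y$ simultaneously choose $x_{t+1}\in\B(x_t)$ and $y_{t+1}\in\B(y_t)$.
Player $x$ receives $\lambda\,\E\sum_{t\ge0}\delta^tr(x_t,y_t)$ from player $y$.
We write $\val(u,v)$ for the value of the game started at $(u,v)$, and $U(u,v)=\val(u,v)/\lambda$ for the \textbf{total value}.
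Functions on $V^2$ are extended bilinearly to pairs of distributions.

By \textsc{Shapley}'s theorem~\cite{Sha}, the value exists, both players have memoryless strategies that are optimal against all strategies, and
\begin{equation}\label{eq:shapley}
U(u,v)=r(u,v)+\delta W(u,v),\qquad
W(u,v)=\max_{\mu}\;\min_{v'\in\B(v)}U(\mu,v'),
\end{equation}
where $\mu$ ranges over the distributions on $\B(u)$.
We call a maximizing $\mu$ an \textbf{optimal move}.
Exchanging the players shows that $U$ and $W$ are antisymmetric.
In particular, $U(\alpha,\alpha)=0$ for every distribution $\alpha$.

\subsection{Comparing values}
\begin{lmm}\label{lmm:sub}
Let $X\subseteq V^2$ and $L:X\to\mathbb R$.
Suppose that for each $(u,v)\in X$, either $L(u,v)\le U(u,v)$, or there is a distribution $\mu$ on $\B(u)$ with $\operatorname{supp}(\mu)\times\B(v)\subseteq X$ and
\[
L(u,v)\le r(u,v)+\delta\min_{v'\in\B(v)}L(\mu,v').
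\]
Then $L\le U$ on $X$.
\end{lmm}
\begin{proof}
If $m=\max_X(L-U)$ were positive, it would be attained at a position of the second kind.
Equation~\eqref{eq:shapley} would then give $m\le\delta m$.
\end{proof}

A \textbf{retraction} onto an induced subgraph $D$ is a map $\pi:V\to V(D)$ that fixes $V(D)$ and sends $\B(v)$ into $\B(\pi(v))$ for all $v$.

\begin{lmm}\label{lmm:retract}
Let $\pi$ be a retraction of $G$ onto $D$ such that $r(u,v)\ge r(u,\pi(v))$ for all $u\in V(D)$ and $v\in V$.
Then $U_G(u,v)\ge U_D(u,\pi(v))$ for all such $u$ and $v$.
\end{lmm}
\begin{proof}
The sequence $\pi(y_t)$ is a legal play in $D$.
Player $x$ uses an optimal strategy of $D$ against it, and in each round receives at least the payoff of this simulated game.
\end{proof}

\subsection{Heights}
\begin{defi}
The \textbf{height} $h(v)$ is the largest number of edges in a directed walk ending at $v$.
It is $\infty$ if $v$ can be reached from a directed cycle.
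\end{defi}

Let $t_j=\tanh(j\artanh s)$ for $j\ge0$, and $t_\infty=1$.
With the convention $\infty-1=\infty$, set
\[
U_j=\frac{t_j}{s}\quad(0\le j\le\infty),\qquad
W_j=\frac{U_{j-1}}{1+\lambda U_{j-1}},\quad p_j=\lambda W_j\quad(1\le j\le\infty).
\]
Note that $0\le p_j<1$.
The definitions and the addition formula for $\tanh$ give, for $1\le j\le\infty$,
\begin{equation}\label{eq:ids}
U_j=\frac{1+U_{j-1}}{1+\lambda U_{j-1}}=1+\delta W_j,
\qquad
W_j=p_j+\delta W_j=(1-p_j)U_{j-1}.
\end{equation}
The first terms are $U_0=0$, $U_1=1$, $U_2=2/(1+\lambda)$ and $U_3=(3+\lambda)/(1+3\lambda)$.

To interpret~\eqref{eq:ids}, put $y$ at height $j$ on a directed path.
Let $x$ move to the parent of $y$ with probability $p_j$, and to the grandparent otherwise.
The last two expressions are then the costs to $y$ of staying and of climbing, and $p_j$ makes them equal.

\section{Arbitrary graphs}\label{sec:upper}
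We now show that staying and climbing are enough to defend any position of any graph, provided the climb imitates the opponent.

\begin{lmm}\label{lmm:steal}
Let $v\in V$ and $K\ge0$, and suppose that $U(b,a)\le K$ for all $b\in V$ and $a\in P(v)$.
Then $W(u,v)\le K/(1+\lambda K)$ for all $u\in V$.
\end{lmm}
\begin{proof}
Choose $u$ to maximize $w=W(u,v)$.
We may assume $w>0$.
Let $\mu$ be an optimal move at $(u,v)$, and let $p=\mu(P(v))$.
Since $y$ can stay at $v$,
\begin{equation}\label{eq:stay}
w\le U(\mu,v)\le p+\delta w,\qquad\text{so}\qquad p\ge\lambda w>0.
\end{equation}
Write $\mu=p\alpha+(1-p)\beta$, where $\alpha$ is $\mu$ conditioned on $P(v)$ and $\beta$ is a distribution (arbitrary if $p=1$).
Since $P(v)\subseteq\B(v)$, player $y$ can play $\alpha$.
As $U(\alpha,\alpha)=0$,
\begin{equation}\label{eq:copy}
w\le U(\mu,\alpha)=(1-p)\,U(\beta,\alpha).
\end{equation}
Hence $w\le(1-p)K\le(1-\lambda w)K$, which rearranges to the claim.
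\end{proof}

\begin{thm}\label{thm:upper}
For every oriented graph, every $\delta\in(0,1)$ and every position $(u,v)$,
\[
\val(u,v)\le s\,t_{h(v)}\le\sqrt{1-\delta}.
\]
Moreover, $\delta\,|W(u,v)|\le1/s-1$.
\end{thm}
\begin{proof}
Let $K=\max_{V^2}U\ge0$.
Lemma~\ref{lmm:steal} applies at every vertex, so
\[
K\le1+\frac{\delta K}{1+\lambda K}=\frac{1+K}{1+\lambda K}.
\]
This says that $\lambda K^2\le1$.
Thus $U\le1/s$ and $\val\le s$ everywhere.
Applying the lemma again with $1/s$ in place of $K$ gives $\delta W\le\delta W_\infty=1/s-1$, and antisymmetry gives the same bound on $-\delta W$.

For finite heights, we show by induction on $j$ that $U(u,v)\le U_j$ whenever $h(v)\le j$.
If $j=0$ then $v$ has no parent, and $y$ loses nothing by staying forever.
If $j\ge1$ then the parents of $v$ have height at most $j-1$.
Lemma~\ref{lmm:steal} with the bound $U_{j-1}$ gives $W(u,v)\le W_j$, so $U(u,v)\le1+\delta W_j=U_j$.
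Finally, $\lambda U_j=s\,t_j$.
\end{proof}

\begin{rmk}
All values can be approximated within $\varepsilon$ by $\lceil\varepsilon^{-2}\ln(1/\varepsilon)\rceil$ steps of value iteration, however close $\delta$ is to $1$.
If $\lambda\le\varepsilon^2$, one can simply output $0$.
Otherwise, the error after $k$ steps is at most $\delta^k\le e^{-k\varepsilon^2}$.
\end{rmk}

For $\delta$ near $1$, player $y$ can do slightly better by also threatening to step back after a climb.
To punish that step, $x$ must move to a parent of the vertex that $y$ has just left.
Such vertices lose to the previous move of $x$, which $y$ can now imitate.
This idea gives the following theorem, proved in Appendix~\ref{app:second}.

\begin{thm}\label{thm:second}
As $\delta\to1$, we have $F(\delta)\le s-s^2/4+O(s^3)$.
\end{thm}

\section{Paths and ladders}\label{sec:paths}
On a path, $y$ has a third option, which is to run downwards.
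This delays the losses but increases the height.
We show that it does not pay until $t_j$ is very close to $1$.

\begin{defi}
A \textbf{tail} of length $h\ge1$ in $G$ is a directed path $b_0\to b_1\to\cdots\to b_h$ such that $b_1,\dots,b_h$ are incident to no other edges of $G$.
\end{defi}

\begin{lmm}\label{lmm:tail}
Suppose that $G$ has a tail of length $h$, and that
\begin{equation}\label{eq:down}
\delta(\delta+\lambda p_j)\,W_{j+1}\ge W_j\qquad\text{for all }2\le j<h.
\end{equation}
Then $U(b_{h-1},b_h)\ge U_h$.
\end{lmm}
\begin{proof}
We apply Lemma~\ref{lmm:sub} to the positions $(b_i,b_j)$ with $0\le j-i\le3$, setting
\[
L(b_j,b_j)=0,\quad
L(b_{j-1},b_j)=1+\delta W_j=U_j,\quad
L(b_{j-2},b_j)=\delta W_j,\quad
L(b_{j-3},b_j)=\delta^2W_j.
\]
On the diagonal, $L=U$.
At $(b_0,b_1)$, player $x$ can stay at $b_0$ until $y$ arrives there, and then play optimally.
This gives $U(b_0,b_1)\ge1=L(b_0,b_1)$.

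Suppose $j\ge2$ and $i\in\{j-1,j-2\}$.
Let $\mu$ put mass $p_j$ on $b_{j-1}$ and $1-p_j$ on $b_{j-2}$.
By~\eqref{eq:ids} and~\eqref{eq:down},
\begin{align*}
L(\mu,b_j)&=p_j+\delta W_j=W_j,\\
L(\mu,b_{j-1})&=(1-p_j)U_{j-1}=W_j,\\
L(\mu,b_{j+1})&=\delta\bigl(p_j+(1-p_j)\delta\bigr)W_{j+1}=\delta(\delta+\lambda p_j)W_{j+1}\ge W_j\qquad\text{if }j<h.
\end{align*}
These are all the moves of $y$, and $L(b_i,b_j)=r(b_i,b_j)+\delta W_j$, as required.

Finally, suppose $i=j-3$, and let $x$ move to $b_{j-2}$.
If $y$ stays, climbs or descends, the new position has $L$ equal to $\delta W_j$, $U_{j-1}$ or $\delta^2W_{j+1}$ respectively.
Each is at least $\delta W_j$, because $U_{j-1}\ge W_j$ and because~\eqref{eq:down} implies $\delta W_{j+1}\ge W_j$.
\end{proof}

\begin{thm}\label{thm:lower}
If $h\ge1$ and $t_{h-1}^2\le1-2s$, then on the directed path $b_0\to\cdots\to b_h$,
\[
\val(b_{h-1},b_h)=s\,t_h.
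\]
For fixed $h$, this holds for all $\delta$ close enough to $1$.
Moreover, for each $\delta>3/4$, every graph with a sufficiently long tail has a position of value greater than $s\sqrt{1-2s}$.
\end{thm}
\begin{proof}
We check that $\delta^2W_{j+1}\ge W_j$ for $2\le j<h$, which implies~\eqref{eq:down}.
Since $\delta W_j=U_j-1$, this inequality is equivalent to $U_{j+1}-U_j\ge(1-\delta^2)(U_{j+1}-1)$.
Using $t_j\le t_{h-1}$, $1-\delta^2\le2s^2$ and $U_{j+1}\le1/s$, we find
\[
U_{j+1}-U_j=\frac{1-t_j^2}{1+st_j}\ge\frac{2s}{1+s}\ge2s(1-s)\ge(1-\delta^2)(U_{j+1}-1).
\]
So Lemma~\ref{lmm:tail} gives $\val(b_{h-1},b_h)\ge s\,t_h$ for any tail of length $h$.
On the path, $b_h$ has height $h$, and Theorem~\ref{thm:upper} gives equality.
For fixed $h$ we have $t_{h-1}\to0$ as $s\to0$, so the hypothesis eventually holds.

Now let $\delta>3/4$, so that $0<1-2s<1$.
Since $t_j$ increases from $0$ to $1$, there is a largest $h\ge1$ with $t_{h-1}^2\le1-2s$, and then $t_h>\sqrt{1-2s}$.
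The last $h$ edges of any longer tail form a tail of length $h$.
\end{proof}

Together with Theorem~\ref{thm:second}, this gives
\[
s-s^2-O(s^3)\;\le\;F(\delta)\;\le\;s-\tfrac14s^2+O(s^3).
\]

We next make the construction strongly connected, by adding a return path that is of no use to player $y$.

\begin{prop}\label{prop:ladder}
For each $\delta>3/4$, some strongly connected planar bipartite graph of girth $4$ has a position of value greater than $s\sqrt{1-2s}$.
\end{prop}
\begin{proof}
Let $D$ consist of a tail $b_0\to\cdots\to b_h$ and a directed $4$-cycle $b_0\to z\to b_{-2}\to b_{-1}\to b_0$.
Take $h\ge2$ large enough for Theorem~\ref{thm:lower} to apply to $D$.
Form $G$ by adding new vertices $c_{-1},\dots,c_{h-1}$, the return path
\[
b_h\to c_{h-1}\to c_{h-2}\to\cdots\to c_{-1}\to b_0,
\]
and the rungs $b_{j-1}\to c_j$ for $-1\le j\le h-1$.

Every vertex lies on a directed cycle through $b_0$, so $G$ is strongly connected.
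The rungs join the paths $b_{-2},\dots,b_{h-2}$ and $c_{-1},\dots,c_{h-1}$ into a ladder.
The rest of $G$ consists of the paths $b_0zb_{-2}$, $c_{-1}b_0$ and $b_{h-2}b_{h-1}b_hc_{h-1}$.
Their endpoints do not interleave on the outer face of the ladder, so $G$ is planar.

Let $\pi$ fix $D$ and send $c_j$ to $b_j$.
It maps adjacent vertices to adjacent vertices, so it is a retraction, and $G$ is bipartite because $D$ is.
In particular, the girth is $4$.

The only parent of $b_j$ in $D$ is $b_{j-1}$, which is also a parent of $c_j$.
The only edge from a new vertex into $D$ is $c_{-1}\to b_0$, and we also have $b_{-1}\to b_0$.
Hence $r(u,c_j)\ge r(u,b_j)$ for all $u\in V(D)$, and Lemma~\ref{lmm:retract} concludes the proof.
\end{proof}

\section{Edge-decisive graphs}\label{sec:decisive}
Following~\cite{AOR}, a graph is \textbf{edge-decisive} if $\val(u,v)>0$ for every edge $u\to v$.
We use the waiting strategy of~\cite[Lemma~6.1]{AOR}, and bound what happens after the wait by Theorem~\ref{thm:upper}.

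\begin{thm}\label{thm:decisive}
If $G$ has girth at least $g\ge3$, then every edge $u\to v$ satisfies
\[
U(u,v)\ge1-\delta^{g-3}\left(\frac1{\sqrt{1-\delta}}-1\right).
\]
In particular, every graph is edge-decisive for $\delta<3/4$.
Graphs of girth at least $4$ are edge-decisive for $\delta\le0.8$, and graphs of girth at least $5$ for $\delta\le0.83$.
\end{thm}
\begin{proof}
Player $x$ stays at $u$ through round $g-3$, or until $y$ reaches $u$ if that happens first, and then plays optimally.
Round $0$ pays $1$.
If $y$ reached a parent of $u$ by round $g-3$ without visiting $u$, there would be a cycle of length at most $g-1$.
So no round of the wait has negative payoff.
If the players meet, the remaining rounds are worth $0$.
Otherwise they are worth $\delta^{g-2}W(u,y_{g-3})\ge-\delta^{g-3}(1/s-1)$, by Theorem~\ref{thm:upper}.

The quantity $\delta^{g-3}(1/s-1)$ is strictly increasing in $\delta$.
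It equals $1$ for $(g,\delta)=(3,3/4)$, and is less than $0.99$ for $(4,0.8)$ and $(5,0.83)$.
\end{proof}

\begin{prop}\label{prop:five}
Let $G$ consist of the path $b_0\to b_1\to b_2\to b_3$ and a common child $z$ of $b_1$, $b_2$ and $b_3$.
For $\delta\ge4/5$,
\[
U(z,b_3)\ge\frac{5\delta-4}{4-3\delta}.
\]
Thus $b_3\to z$ is not decisive for $\delta\ge4/5$, and the player at the child is winning for $\delta>4/5$.
\end{prop}
\begin{proof}
Let $D$ be the path.
Since $\delta+\lambda p_2=1/(1+\lambda)=W_2$, condition~\eqref{eq:down} for $h=3$ reads $\delta W_3\ge1$, that is, $U_3\ge2$.
As $U_3-2=(5\delta-4)/(4-3\delta)$, it holds for $\delta\ge4/5$.
Lemma~\ref{lmm:tail} then gives $\delta W_D(b_2,b_3)\ge U_3-1$.

The retraction sending $z$ to $b_2$ satisfies the hypothesis of Lemma~\ref{lmm:retract}.
From $z$, player $x$ can make every move available at $b_2$ in $D$.
Hence $W_G(z,b_3)\ge W_D(b_2,b_3)$, and $U_G(z,b_3)\ge-1+(U_3-1)$.
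\end{proof}

\section{Graphs with no $5$-cycles}\label{sec:fixed}
We now fix the graph and let $\delta$ vary.
By~\eqref{eq:ids} we have $U_j\le j$, so total values stay below $n$ when $G$ has no directed cycle.
With directed cycles, $x$ might hope to lead $y$ upwards forever and obtain a total value of order $1/s$.
We rule this out for several classes of graphs.

\begin{defi}
Let $H$ be a connected undirected graph.
If $w\ne w'$ and $N(w)\subseteq\B(w')$, the retraction onto $H-w$ sending $w$ to $w'$ is a \textbf{fold}.
A \textbf{corner} of $H$ is a pair $(u,v)$ with $d(u,v)=2$ such that no neighbor of $v$ is at distance $3$ from $u$.
\end{defi}

We do not require $w$ and $w'$ to be adjacent.
Note that $d(w,w')\le2$, and that $H-w$ is connected.

\begin{thm}\label{thm:fixed}
Suppose that a sequence of folds, possibly empty, reduces $\unG$ to a graph that has no corner or has diameter at most $2$.
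Then for all $\delta\in(0,1)$ and all positions $(u,v)$,
\[
\val(u,v)<n^{n^2}(1-\delta).
\]
In particular, this holds if $\unG$ has no cycle of length $5$ (for instance, if it is bipartite), or is cop-win, or has diameter at most $2$.
\end{thm}

The proof rests on the following notion, which involves neither the orientation nor $\delta$.

\begin{defi}
A \textbf{lead} in a connected undirected graph is a nonempty set $T$ of ordered pairs of vertices such that:
\begin{itemize}
\item[(L1)] if $(u,v)\in T$ and $v'\in\B(v)$, then $(u',v')\in T$ for some $u'\in\B(u)$;
\item[(L2)] if $(u,v)\in T$ and $(v,z)\in T$, then $d(u,z)\ge3$.
\end{itemize}
\end{defi}

For example, the pairs $(i+2,i)$ form a lead in a cycle of length at least $7$.
By (L1) and connectivity, every vertex is the second coordinate of some pair in a lead.
Also,
\begin{equation}\label{eq:apart}
d(u,v)\ge2\qquad\text{for all }(u,v)\in T.
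\end{equation}
Indeed, if $u\in\B(v)$ then (L1) gives $(u',u)\in T$ with $d(u',v)\le2$, contrary to (L2).

\begin{lmm}\label{lmm:lead}
If $M=\max_{V^2}U\ge n^{n^2}$, then $\unG$ has a lead on which $U$ is strictly positive.
\end{lmm}
\begin{proof}
Let $m=\binom n2$, $c_0=0$ and $c_{k+1}=n(c_k+1)$.
For $0\le k\le m$ we have $c_k+1<n^{k+1}\le M$, so $U$ is positive on $S_k=\{(u,v)\mid U(u,v)\ge M-c_k\}$.
By antisymmetry, $1\le|S_k|\le m$.
These $m+1$ sets are nested, so $S_k=S_{k+1}$ for some $k<m$.
Call this set $S$, and let
\[
T=\{(u,v)\mid(u,v')\in S\text{ for all }v'\in\B(v)\}\subseteq S.
\]

We claim that if $(u,v)\in S$, then $(u',v)\in T$ for some $u'\in\B(u)$.
We have $\delta W(u,v)\ge M-c_k-1>0$, so $W(u,v)\ge M-c_k-1$.
If $u'$ is drawn from an optimal move at $(u,v)$, then
\[
\E\sum_{v'\in\B(v)}\bigl(M-U(u',v')\bigr)\le n(c_k+1)=c_{k+1}.
\]
All summands are nonnegative, so for some $u'$ each of them is at most $c_{k+1}$.
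Since $S_{k+1}=S$, the claim follows.
It shows that $T$ is nonempty and satisfies (L1).

For (L2), suppose that $(u,v),(v,z)\in T$ and $q\in\B(u)\cap\B(z)$.
By (L1), $(v',q)\in T$ for some $v'\in\B(v)$.
As $u\in\B(q)$, we get $(v',u)\in S$.
But $(u,v')\in S$ as well, which contradicts antisymmetry.
\end{proof}

\begin{lmm}\label{lmm:fold}
Let $T$ be a lead in $H$, and let $\pi$ be a fold sending $w$ to $w'$.
Then $T'=\{(\pi(u),v)\mid(u,v)\in T,\ v\ne w\}$ is a lead in $H-w$.
\end{lmm}
\begin{proof}
The set $T'$ is nonempty, and it satisfies (L1) because $\pi$ is a retraction.
For (L2), we work in $H$ with the relation
\[
R=\{(u,z)\mid(u,\pi(v))\in T\text{ and }(v,z)\in T\text{ for some }v\}.
\]
It satisfies (L1).
Indeed, given $z'\in\B(z)$, choose $v'\in\B(v)$ with $(v',z')\in T$.
Then $\pi(v')\in\B(\pi(v))$, so there is $u'\in\B(u)$ with $(u',\pi(v'))\in T$.

We will use the following fact twice.
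\begin{quote}
$(*)$ Let $Q$ satisfy (L1), and suppose $(w,z)\in Q$, $(w,q)\notin Q$ and $d(z,q)\le2$.
Then $(a,z')\in Q$ for some $a\in\B(w')$ and $z'\in\B(q)$.
\end{quote}
To prove it, follow a shortest path from $z$ to $q$, and let $z'$ be its first vertex with $(w,z')\notin Q$.
Then $z'\ne z$, so $z'\in\B(q)$.
Applying (L1) at the preceding vertex gives $a\in\B(w)$ with $(a,z')\in Q$.
Since $a\ne w$, we have $a\in N(w)\subseteq\B(w')$.

\emph{First step: $d(u,z)\ge3$ for all $(u,z)\in R$.}
Let $v$ be as in the definition of $R$.
If $v\ne w$, this is (L2) for $T$.
Otherwise $(u,w')\in T$ and $(w,z)\in T$.
Since $d(w,w')\le2$, (L2) forces $(w,u)\notin T$.
If $d(u,z)\le2$, then $(*)$ gives $(a,z')\in T$ with $a\in\B(w')$ and $z'\in\B(u)$.
By (L1) at $(u,w')$, there is $u'\in\B(u)$ with $(u',a)\in T$.
Now $d(u',z')\le2$, contrary to (L2).

\emph{Second step: $d(\pi(u),z)\ge3$ for all $(u,z)\in R$.}
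By the first step, we may assume $u=w$.
The first step also gives $(w,w')\notin R$.
If $d(w',z)\le2$, then $(*)$ gives $(a,z')\in R$ with $a,z'\in\B(w')$, contrary to the first step.

Any two pairs of $T'$ as in (L2) have the form $(\pi(u),\pi(v))$ and $(\pi(v),z)$ with $(u,z)\in R$.
Distances in $H-w$ are at least those in $H$, so the second step proves (L2) for $T'$.
\end{proof}

\begin{lmm}\label{lmm:corner}
If $H$ has a corner and no cycle of length $5$, then it admits a fold.
\end{lmm}
\begin{proof}
Let $(u,v)$ be a corner.
If $N(v)\subseteq N(u)$, then $v$ folds onto $u$.
Otherwise, consider any $v'\in N(v)\setminus N(u)$.
It is at distance $2$ from $u$, through some vertex $q'\ne v$.
Every common neighbor $q$ of $u$ and $v$ equals $q'$, since otherwise $u,q,v,v',q'$ would form a $5$-cycle.
So $u$ and $v$ have exactly one common neighbor $q$, and every other neighbor of $v$ is adjacent to $q$.
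Thus $v$ folds onto $q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $H$ be the folded graph, and let $\pi$ be the composition of the folds, which is a retraction onto $H$.
Suppose that the bound fails for some $\delta$.
Lemma~\ref{lmm:lead} gives a lead $T$ in $\unG$ on which $U>0$.
By repeated use of Lemma~\ref{lmm:fold}, the pairs $(\pi(u),v)$ with $(u,v)\in T$ and $v\in V(H)$ form a lead in $H$.

Every vertex of $H$ is a second coordinate in this lead, so (L2) yields two vertices at distance at least $3$.
By hypothesis, $H$ therefore has no corner.

Choose $(u,v)\in T$ with $v\in V(H)$, and start the game there.
We show that $y$ can remain in $H$ and maintain $d_H(\pi(x_t),y_t)\ge2$.
This holds initially by~\eqref{eq:apart}.
If the distance is at least $3$, player $y$ stays.
If it is $2$, player $y$ moves to a neighbor in $H$ at distance $3$ from $\pi(x_t)$, which exists because there is no corner.
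Since $\pi(x_{t+1})\in\B(\pi(x_t))$, the invariant is preserved.
The players are thus never adjacent in $G$, and $U(u,v)\le0$.
This contradicts $U>0$ on $T$.

It remains to check the special cases.
If $\unG$ has no $5$-cycle, fold it as long as possible.
The result is a subgraph of $\unG$, so it has no corner by Lemma~\ref{lmm:corner}.
A finite graph is cop-win if and only if it can be reduced to one vertex by repeatedly deleting a vertex $w$ with $\B(w)\subseteq\B(w')$ for some $w'\ne w$~\cite{Qui,NW}, and these deletions are folds.
Graphs of diameter at most $2$ need no folds.
\end{proof}

The argument does not cover all graphs, because a corner that arises from $5$-cycles need not yield a fold.
We leave the remaining case open.

\begin{question}
Is $\sup_\delta\max_{V^2}U$ finite for every finite oriented graph?
\end{question}

\appendix
\section{Proof of the second-order bound}\label{app:second}
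\begin{proof}[Proof of Theorem~\ref{thm:second}]
We take $s$ small, and all implied constants are absolute.
Fix a graph, and let $w=\max_{V^2}W$ and $K=1+\delta w$, so that $|U|\le K$.
Theorem~\ref{thm:upper} gives $K\le1/s$.
If $K\le1/s-1$, then all values are at most $s-s^2$ and we are done.
We may therefore assume that $K$ and $w$ are both $1/s+O(1)$.

\paragraph{First round}
Choose $(u,v)$ with $W(u,v)=w$, and write an optimal move as $\mu=p\alpha+(1-p)\beta$, as in Lemma~\ref{lmm:steal}.
Let $\eta=K-U(\beta,\alpha)\ge0$.
By~\eqref{eq:stay} and~\eqref{eq:copy}, we have $0<p<1$, $K-\eta>0$ and
\begin{equation}\label{eq:eta}
w\le(1-\lambda w)(K-\eta).
\end{equation}
Equation~\eqref{eq:copy} also gives $pK\le K-w\le1$.
Each $c\in P(v)$ is a legal move for $y$, so $w\le pK+(1-p)U(\beta,c)$.
Since $w>1$, it follows that
\begin{equation}\label{eq:old}
U(\beta,c)\ge w-1\qquad\text{for all }c\in P(v).
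\end{equation}

\paragraph{Second round}
Draw $b\sim\beta$ and $a\sim\alpha$ independently.
Fix an optimal move at each position $(b,a)$, and let $\nu$ be the average of these moves.
Set
\[
m=\nu(P(v)),\qquad\varepsilon=\Pr[b\notin P(a)],\qquad\bar w=\E\,W(b,a)\le w.
\]
Since $U(\beta,\alpha)\le1-\varepsilon+\delta\bar w$,
\begin{equation}\label{eq:loss}
\eta\ge\varepsilon+\delta(w-\bar w).
\end{equation}

We bound $\bar w$ by considering two moves of $y$ at $(b,a)$.
The first is to step back to $v$.
It gives $\bar w\le U(\nu,v)\le m+\delta w$, so $\theta=\bar w-\delta w$ satisfies $\theta\le m$.

The second is to draw a fresh $b'\sim\beta$, move to $b'$ if $b'\in P(a)$, and stay otherwise.
Averaged over $a$, the second case has probability $\varepsilon$, and in that case using $a$ instead of $b'$ changes $U$ by at most $2K$.
By~\eqref{eq:old} and antisymmetry,
\[
\bar w\le U(\nu,\beta)+2K\varepsilon\le(1-m)K-m(w-1)+2K\varepsilon.
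\]
Substituting $\bar w=K-1+\theta$ and using $m\ge\theta$, we obtain
\[
\theta\,(K+w)\le1+2K\varepsilon.
\]

If $\varepsilon\ge s$, then $\eta\ge s$ by~\eqref{eq:loss}.
Otherwise the last display gives $\theta\le s/2+\varepsilon+O(s^2)$, and hence $w-\bar w=\lambda w-\theta\ge s/2-\varepsilon-O(s^2)$.
In both cases, \eqref{eq:loss} yields $\eta\ge s/2-O(s^2)$.

\paragraph{Conclusion}
Since $K-w=1-\lambda w$, inequality~\eqref{eq:eta} rearranges to $\lambda w(K+1)\le1-\eta(1-\lambda w)$.
Multiplying by $\delta$ and using $\delta w=K-1$ gives
\[
\lambda K^2\le1-\delta\eta(1-\lambda w)\le1-s/2+O(s^2).
\]
Every value is therefore at most $\lambda K=s\sqrt{\lambda K^2}\le s-s^2/4+O(s^3)$.
\end{proof}

\end{document}
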